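\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\C{\mathcal{C}}
\def\d{\mathbf d}
\def\U{\mathbb U}
\def\Kinf{\mathcal K_\infty}
\def\KL{\mathcal{KL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A converse Lyapunov theorem with unbounded controls]{A short proof and a correction of a converse Lyapunov theorem for systems with unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short, self-contained proof of the converse Lyapunov theorem of Lai and Motta, one clause of which we have to correct. The controls lie in a closed cone, the target is closed with compact boundary, and the impulsive extension of the system is continuous and locally Lipschitz in the state, uniformly in the control. We prove that global asymptotic controllability of either system, existence of a locally Lipschitz control Lyapunov function for either system, and sample stabilizability of the extension are equivalent. Sample stabilizability of the original system implies these properties but, contrary to the original statement, does not follow from them, as a planar polynomial example shows. It becomes equivalent to them if the feedback may be switched off in a neighborhood of the target that depends on the required accuracy. The Lyapunov function is a rescaled minimum of explicit quadratic functions.
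\end{abstract}

\maketitle

\section{Introduction}
In this paper we revisit the converse Lyapunov theorem stated by Lai and Motta in \cite[Theorem 4.3]{LM} for the control system
\begin{equation}\label{E}
\dot x=f(x,u),\qquad u\in U.
\end{equation}
Here $U\subseteq\R^m$ is a nonempty closed cone, and the state is to be driven to a nonempty closed set $\C\subsetneq\R^n$ whose boundary is compact. Neither open loop controls nor feedbacks are required to stay bounded as the state approaches $\C$.

\vskip 0.2 truecm
When the controls are bounded near the target, the theory is classical. Global asymptotic controllability (GAC) yields a continuous control Lyapunov function (CLF) by \cite{S83}, and a feedback which stabilizes in the sample and hold sense by \cite{CLSS}. A locally Lipschitz CLF is harder to obtain. After the semiglobal result of \cite{CLRS}, one was constructed by Rifford \cite{R00}, who also obtained semiconcavity, and, for general targets, by Kellett and Teel \cite{KT00,KT04}. These constructions go through differential inclusions and value functions of auxiliary optimal control problems. The more recent proof in \cite{LM23}, for compact control sets, also uses a value function and gives a continuous CLF.

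In \cite{LM}, unbounded controls are reduced to bounded ones by a compactification in the spirit of \cite{RS00}. The reduction requires a state-dependent bound on the controls and three separate constructions of $\KL$ functions \cite[Theorems 2.5, 2.9, 3.1]{LM}. The CLF is then taken from \cite{KT00} and the feedback from \cite{LM21}. Our aim is to prove the theorem directly, using none of these results.

\vskip 0.2 truecm
Throughout the paper we make the following assumption. Let
\[
\U:=\{(w_0,w)\in(0,+\infty)\times U:\ w_0+|w|=1\},
\]
and note that $\overline\U$ is compact.

\vskip 0.2 truecm
\noindent{\bf (H)} {\em There are an increasing bijection $\nu$ of $[0,+\infty)$ and a continuous map $F:\R^n\times\overline\U\to\R^n$, Lipschitz in $x$ on each compact set uniformly in $(w_0,w)$, such that, for all $(x,u)\in\R^n\times U$,
\begin{equation}\label{fF}
f(x,u)=\big(1+\nu(|u|)\big)F(x,J(u)),\qquad
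J(u):=\frac{1}{1+\nu(|u|)}\Big(1,\ \nu(|u|)\frac{u}{|u|}\Big).
\end{equation}}

\noindent Here $J(0):=(1,0)$, so that $J$ maps $U$ continuously onto $\U$. Hypothesis {\bf (Hg)$^*$} of \cite{LM} implies {\bf (H)}, with the same $\nu$ and $F$. We call \eqref{E} the {\em original system}, and
\begin{equation}\label{Es}
y'=F(y,w_0,w),\qquad (w_0,w)\in\overline\U,
\end{equation}
the {\em extended system}, or {\em impulsive extension}.

\vskip 0.2 truecm
The theorem in \cite{LM} asserts the equivalence of six properties: GAC, existence of a CLF, and sample stabilizability, each for \eqref{E} and for \eqref{Es}. {\em As stated, this is not correct.} Five of the properties are equivalent, but the sixth, sample stabilizability of \eqref{E}, is strictly stronger (see Section \ref{Sex}). The reason is that an unbounded feedback, held constant for a fixed time, can throw a state which is very close to the target far away from it. Theorem \ref{main} contains every implication among the six properties that is true. It also restores the full equivalence, by allowing the feedback for \eqref{E} to be switched off very close to $\C$.

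\vskip 0.2 truecm
The proof has three parts. First, each of the six properties implies that from any point the distance to $\C$ can be halved with a controlled overshoot (Proposition \ref{Phalf}). This {\em halving property} involves no uniform bound on times or controls, so it passes from \eqref{E} to \eqref{Es} at once. Second, we attach a family of quadratic functions to each halving trajectory. The minimum of locally finitely many such families is, after a rescaling, a semiconcave CLF (Theorem \ref{Tclf}). This step replaces the theorems of Rifford and Kellett--Teel, and uses no value function, relaxation or inf-convolution. Third, a semiconcave CLF gives GAC and the stabilizing feedbacks, with one explicit $\KL$ function (Proposition \ref{Pfeed}).

\vskip 0.2 truecm
Several ingredients come from earlier work. Covering compact shells around the target by means of finitely many open loop trajectories is a classical device \cite{S83}, used also in \cite{LM}. The closest precedent of our second step is the construction of patchy feedbacks from tubes around such trajectories by Ancona and Bressan \cite{AB99}. The same authors use piecewise quadratic approximations of a value function in \cite{AB07}, and the chaining of ``funnels'' in robotics \cite{BRK,TMTR} is a related idea. The first step uses the doubling of variables of viscosity theory \cite{CL}, and the third follows the usual feedback design for semiconcave CLFs \cite{R02}. What appears to be new is the direct construction of a CLF by formulas \eqref{psi} and \eqref{V}, and the counterexample.

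\vskip 0.2 truecm
Section \ref{s2} contains the definitions and the reduction to the halving property. In Section \ref{s3} we construct the CLF and the feedback. The main theorem is deduced in Section \ref{s4}, and Section \ref{Sex} presents the counterexample.

\subsection{Notations}\label{Sprel}
We put $\Omega:=\R^n\setminus\C$ and write $\d(x)$ for the distance from $x$ to $\C$. As $\partial\C$ is compact, so is each set $\{x\in\overline\Omega:\d(x)\le R\}$. The class $\Kinf$ consists of the increasing bijections of $[0,+\infty)$. A continuous function $\beta:[0,+\infty)^2\to[0,+\infty)$ is in $\KL$ if $\beta(\cdot,t)\in\Kinf$ for all $t\ge 0$ and $\beta(r,\cdot)$ decreases strictly to $0$ for all $r>0$.

For $W:\Omega\to\R$, we write $p\in\partial_PW(x)$ if $W(y)\ge W(x)+\langle p,y-x\rangle-\sigma|y-x|^2$ for some $\sigma>0$ and all $y$ near $x$. The set $\partial_LW(x)$ consists of the limits of sequences $p_k\in\partial_PW(x_k)$ with $x_k\to x$. We call $W$ {\em locally semiconcave} if near each point $W-c|\cdot|^2$ is concave for some $c$. Such a function is locally Lipschitz. A minimum of smooth functions with locally equibounded Hessians is locally semiconcave. From nonsmooth analysis we need only two further textbook facts \cite{CLSW,CS}, in which $Q\subset\Omega$ is compact.
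\begin{itemize}
\item[(N1)] If $W$ is locally Lipschitz, then $\partial_LW(x)\neq\emptyset$ for all $x\in\Omega$, and the set $\{(x,p):x\in Q,\ p\in\partial_LW(x)\}$ is compact.
\item[(N2)] If $W$ is locally semiconcave, there are $M,\eta>0$ such that
\[
W(y)\le W(x)+\langle p,y-x\rangle+M|y-x|^2
\]
whenever $x\in Q$, $p\in\partial_LW(x)$ and $|y-x|\le\eta$.
\end{itemize}

\section{Controllability, stabilizability, and the halving property}\label{s2}
To treat the two systems together, we let $(g,A)$ stand for either $(f,U)$ or $(F,\overline\U)$. By {\bf (H)}, in both cases $g$ is continuous, and it is locally Lipschitz in $x$ uniformly for controls in compact subsets of $A$.

\subsection{Basic concepts}
Apart from the cut-off in Definition \ref{Dss}, the notions below are those of \cite{LM}.

An {\em arc} is an absolutely continuous map $x:[0,T]\to\Omega$, $0\le T<+\infty$, which solves $\dot x=g(x,a(t))$ a.e.\ for some $a\in L^\infty([0,T],A)$. A trajectory $x:[0,T_x)\to\Omega$, $0<T_x\le+\infty$, is {\em admissible} if its restrictions to the intervals $[0,T]$, $T<T_x$, are arcs and, in case $T_x<+\infty$, one has $\d(x(t))\to0$ as $t\to T_x^-$.\footnote{In \cite{LM} the trajectory is prolonged after a finite $T_x$ by a point of $\partial\C$, where \eqref{gac} and \eqref{ss} hold trivially. Note also that bounded trajectories of \eqref{Es} are globally Lipschitz.}

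\begin{definition}[GAC]
The system $(g,A)$ is {\em GAC to $\C$} if, for some $\beta\in\KL$, each $z\in\Omega$ is the initial point of an admissible trajectory with
\begin{equation}\label{gac}
\d(x(t))\le\beta(\d(z),t)\qquad\forall t\in[0,T_x).
\end{equation}
\end{definition}

A {\em partition} is a sequence $0=t_0<t_1<\cdots$ tending to $+\infty$, and its {\em diameter} is $\sup_k(t_{k+1}-t_k)$. A partition, a feedback $K:\Omega\to A$ and a point $z\in\Omega$ determine a {\em sampling trajectory}. It starts at $z$ and solves $\dot x=g(x,K(x(t_k)))$ on each $[t_k,t_{k+1}]$, for as long as the solution exists in $\Omega$.

\begin{definition}[Sample stabilizability]\label{Dss}
The system $(g,A)$ is {\em sample stabilizable to $\C$} if there are a locally bounded $K:\Omega\to A$ and $\beta\in\KL$ with the following property. Given $0<r<R$, there is $\delta=\delta(R,r)>0$ such that, for partitions of diameter at most $\delta$ and $0<\d(z)\le R$, the sampling trajectories of $K$ from $z$ are admissible and satisfy
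\begin{equation}\label{ss}
\d(x(t))\le\max\{\beta(\d(z),t),r\}\qquad\forall t\in[0,T_x).
\end{equation}
The original system is {\em sample stabilizable to $\C$ with cut-off} if there are a locally bounded $K$ and $\beta\in\KL$ such that, given $0<r<R$, the same conclusion holds, for some $\delta>0$ and some $\rho\in[0,r)$, for the sampling trajectories of
\[
K_\rho(x):=\begin{cases}K(x)&\text{if }\d(x)>\rho,\\ 0&\text{if }\d(x)\le\rho.\end{cases}
\]
\end{definition}

Sample stabilizability is the case $\rho=0$. In both notions $K$ and $\beta$ are independent of $R$ and $r$, and the cut-off acts only at states which already have the prescribed accuracy.

\begin{definition}[CLF]
A locally Lipschitz function $W:\overline\Omega\to[0,+\infty)$ is a {\em CLF} for $(g,A)$ if it vanishes exactly on $\partial\Omega$, has compact sublevel sets, and satisfies
\begin{equation}\label{clf}
\inf_{a\in A}\langle p,g(x,a)\rangle<-\gamma(W(x))\qquad\forall x\in\Omega,\ \forall p\in\partial_LW(x),
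\end{equation}
for some continuous, strictly increasing $\gamma:(0,+\infty)\to(0,+\infty)$.
\end{definition}

On $\overline\Omega$, both $W$ and $\d$ are continuous, have compact sublevel sets, and vanish exactly on $\partial\Omega$. Hence, as usual, there are $\alpha_1,\alpha_2\in\Kinf$ such that
\begin{equation}\label{sand}
\alpha_1(\d(x))\le W(x)\le\alpha_2(\d(x))\qquad\forall x\in\overline\Omega.
\end{equation}

\subsection{The halving property}
\begin{definition}[Halving property]
The system $(g,A)$ has the {\em halving property} if, for some $\alpha\in\Kinf$, each $z\in\Omega$ is the initial point of an arc $x:[0,T]\to\Omega$ with
\begin{equation}\label{half}
\d(x(T))<\tfrac12\,\d(z),\qquad \d(x(t))\le\alpha(\d(z))\quad\forall t\in[0,T].
\end{equation}
\end{definition}

\begin{proposition}\label{Phalf}
Assume {\bf (H)}. Suppose that one of the systems \eqref{E}, \eqref{Es} is GAC to $\C$, is sample stabilizable to $\C$ (possibly with cut-off), or has a CLF. Then \eqref{Es} has the halving property.
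\end{proposition}

\begin{proof}
If $x$ is an arc of \eqref{E} with control $u$, the map $s(t):=\int_0^t(1+\nu(|u(\tau)|))\,d\tau$ is bi-Lipschitz, and by \eqref{fF} $x\circ s^{-1}$ is an arc of \eqref{Es} with control $J\circ u\circ s^{-1}$. Since \eqref{half} does not depend on the parametrization, it suffices to prove the halving property for the system $(g,A)$ to which the assumption refers.

In the case of GAC, take a trajectory as in \eqref{gac}. In the case of sample stabilizability, with or without cut-off, take one as in \eqref{ss} with $R=\d(z)$ and $r=\d(z)/3$. Stopping it at a time close enough to $T_x$ gives \eqref{half} with $\alpha(R):=\beta(R,0)+R$.

\vskip 0.2 truecm
Now let $W$ be a CLF. Fix $z\in\Omega$, set $O:=\{x\in\Omega:W(x)<2W(z)\}$, and let $E$ be the closure of the set of endpoints of arcs that start at $z$ and stay in $O$. It is enough to show that one of these endpoints satisfies $\d<\d(z)/2$, because then \eqref{sand} gives \eqref{half} with $\alpha:=\alpha_1^{-1}\circ(2\alpha_2)$.

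Suppose that none does. Then $E$ is a compact subset of $\Omega$. For $k\ge1$, let $(x_k,y_k)$ minimize
\[
W(y)+k|x-y|^2\qquad\text{over }(x,y)\in E\times\overline\Omega.
\]
As $z\in E$, the minimum is at most $W(z)$. So, along a subsequence, $x_k$ and $y_k$ tend to one point $\bar x\in E$ with $W(\bar x)\le W(z)$, whence $\bar x\in O$. For large $k$, minimality in $y$ gives $p_k:=2k(x_k-y_k)\in\partial_PW(y_k)$. By (N1) we may assume that $p_k\to p\in\partial_LW(\bar x)$, and by \eqref{clf} there is $a\in A$ with $\langle p,g(\bar x,a)\rangle<0$.

Fix $k$ so large that $x_k\in O$ and $\langle p_k,g(x_k,a)\rangle<0$. The solution of $\dot\xi=g(\xi,a)$, $\xi(0)=x_k$, stays in the open set $O$ on some interval $[0,\tau]$. By continuous dependence, so do the solutions that start near $x_k$, and therefore $\xi([0,\tau])\subset E$. But the derivative of $k|\xi(t)-y_k|^2$ at $t=0$ is $\langle p_k,g(x_k,a)\rangle<0$, which contradicts minimality in $x$.
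\end{proof}

\section{Semiconcave control Lyapunov functions and feedbacks}\label{s3}

\subsection{A CLF for the impulsive extension}
The next theorem is the core of the paper. We slide a narrow paraboloid along each halving arc, while lowering its vertex. The vertex starts below the graph of $4\d$, but at the end of the arc the whole paraboloid lies above that graph. So the lower envelope of the paraboloids is never attained at the end of an arc, and it can always be decreased by sliding further.

\begin{theorem}\label{Tclf}
Assume {\bf (H)}. If the extended system \eqref{Es} has the halving property, then it has a CLF which is locally semiconcave on $\Omega$.
\end{theorem}

\begin{proof}
The Hamiltonian $H(x,p):=\min_{a\in\overline\U}\langle p,F(x,a)\rangle$ is continuous, and it is positively homogeneous in $p$.

\vskip 0.2 truecm
{\em Step 1.} (One arc) Fix $z\in\Omega$ and an arc $y:[0,T_z]\to\Omega$ from $z$, with control $a(\cdot)$, which satisfies \eqref{half}. Let $L$ be a Lipschitz constant of $F$ in $x$ on the compact set $D_z:=\{x\in\overline\Omega:\d(x)\le2\alpha(\d(z))\}$. Put $\varepsilon:=\d(z)/2-\d(y(T_z))$, so that $0<\varepsilon<\d(z)\le\alpha(\d(z))$, and choose $b>0$ so large that
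\begin{equation}\label{b}
b\,e^{-2LT_z}\lambda^2>4\big(\alpha(\d(z))+\lambda\big)\qquad\forall\lambda\ge\varepsilon.
\end{equation}
For $x\in\R^n$ and $s\in[0,T_z]$, define
\begin{equation}\label{psi}
\psi_z(x,s):=\Big(3-\frac{s}{T_z}\Big)\d(z)+b\,e^{-2Ls}|x-y(s)|^2.
\end{equation}
We need two properties of this function. The first is
\begin{equation}\label{active}
\psi_z(x,s)\le4\d(x)\quad\Longrightarrow\quad
\tfrac12\,\d(z)\le\d(x)\le2\alpha(\d(z))\ \text{ and }\ s<T_z.
\end{equation}
Indeed, let $\psi_z(x,s)\le4\d(x)$. The lower bound on $\d(x)$ follows from $\psi_z\ge2\d(z)$. Since $\d(x)\le\alpha(\d(z))+|x-y(s)|$, condition \eqref{b} forces $|x-y(s)|<\varepsilon$, and this gives the upper bound. If $s=T_z$, it also gives $\d(x)<\d(y(T_z))+\varepsilon=\d(z)/2$, against the lower bound.

The second property is that, for each $x\in D_z$,
\begin{equation}\label{HJ}
\partial_s\psi_z(x,s)+H(x,\nabla_x\psi_z(x,s))\le-\frac{\d(z)}{T_z}\qquad\text{for a.e. }s\in[0,T_z].
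\end{equation}
In fact, using the control value $a(s)$ in $H$, we bound the left-hand side by
\[
-\frac{\d(z)}{T_z}+2b\,e^{-2Ls}\Big[\big\langle x-y(s),F(x,a(s))-F(y(s),a(s))\big\rangle-L|x-y(s)|^2\Big],
\]
and the term in square brackets is nonpositive by the choice of $L$.

\vskip 0.2 truecm
{\em Step 2.} (The lower envelope) Since $\psi_z(z,0)=3\d(z)$, the open set $\{x:\psi_z(x,0)<4\d(x)\}$ contains $z$. Cover each compact shell $\{2^i\le\d\le2^{i+1}\}$, $i\in\Z$, by finitely many of these sets, with $z$ in the shell. Let $Z$ be the set of all the points $z$ so selected, and define
\begin{equation}\label{V}
V(x):=\inf\{\psi_z(x,s):\ z\in Z,\ s\in[0,T_z]\},\qquad x\in\Omega.
\end{equation}
Then $V<4\d$ on $\Omega$, so only the pairs $(z,s)$ with $\psi_z(x,s)\le4\d(x)$ matter in \eqref{V}. When $x$ ranges over a compact set $Q\subset\Omega$, \eqref{active} confines the corresponding values $\d(z)$ to a compact subset of $(0,+\infty)$, and hence confines $z$ to a finite set $Z_Q\subset Z$. Consequently the infimum is attained and $V$ is locally semiconcave. At a minimizing pair we have $V(x)\ge2\d(z)$, so that, again by \eqref{active},
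\begin{equation}\label{Vb}
2\alpha^{-1}\big(\d(x)/2\big)\le V(x)<4\d(x)\qquad\forall x\in\Omega.
\end{equation}

\vskip 0.2 truecm
{\em Step 3.} (Decrease) Let $x\in Q$ and let $(z,s)$ be a minimizing pair. By \eqref{active}, $x\in D_z$ and $s<T_z$. Moreover $\psi_z(x,\cdot)$ is absolutely continuous, and $\psi_z(x,s+h)\ge\psi_z(x,s)$ for small $h>0$. Averaging \eqref{HJ} over $[s,s+h]$ and letting $h\to0^+$, we get
\[
H(x,\nabla_x\psi_z(x,s))\le-\d(z)/T_z.
\]
The smooth function $\psi_z(\cdot,s)$ touches $V$ from above at $x$, so its gradient is the only possible element of $\partial_PV(x)$. As $Z_Q$ is finite, $H(x,p)$ is bounded above by a negative constant for $x\in Q$ and $p\in\partial_PV(x)$. Applying this to a compact neighborhood of $Q$ in $\Omega$ and passing to the limit, we obtain the same conclusion for $p\in\partial_LV(x)$.

\vskip 0.2 truecm
{\em Step 4.} (Rescaling) It remains to obtain Lipschitz continuity up to $\partial\Omega$ and an increasing rate $\gamma$. By \eqref{Vb}, the sets $\{2^i\le V\le2^{i+1}\}$ are compact in $\Omega$. Hence there is a continuous $\mu:(0,+\infty)\to(0,1]$ such that, for each $x\in\Omega$, the function $V$ is Lipschitz near $x$ with constant $1/\mu(V(x))$, and
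\[
H(x,p)\le-\mu(V(x))\qquad\forall p\in\partial_LV(x).
\]
Choose a smooth $\varphi:(0,+\infty)\to(0,+\infty)$ with $\varphi<\mu$ on $(0,1]$ and $\varphi\ge1/\mu$ on $[2,+\infty)$. Then $\theta(r):=\int_0^r\varphi$ belongs to $\Kinf$. Set
\[
W:=\theta\circ V\ \text{ on }\Omega,\qquad W:=0\ \text{ on }\C.
\]
By \eqref{Vb}, $W$ is continuous, is positive on $\Omega$, and has compact sublevel sets in $\overline\Omega$. It is locally semiconcave on $\Omega$, being on each $Q$ the minimum of the functions $\theta\circ\psi_z(\cdot,s)$ with $z\in Z_Q$.

In a ball of radius $1/4$ centered on $\partial\Omega$ we have $V<1$ at the points of $\Omega$, so $W$ is $1$-Lipschitz near each of these points. Since $W$ is continuous and vanishes on $\C$, it is $1$-Lipschitz on the whole ball: if a segment meets $\C$, split it at its first and last points in $\C$. Thus $W$ is locally Lipschitz on $\overline\Omega$.

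Finally, $\theta$ is a smooth increasing diffeomorphism of $(0,+\infty)$, so $\partial_LW(x)=\varphi(V(x))\,\partial_LV(x)$. It follows that $H(x,p)\le-\kappa(W(x))$ for all $p\in\partial_LW(x)$, where
\[
\kappa(r):=\inf\{\varphi(v)\mu(v):\ \theta(v)\ge r\},\qquad r>0.
\]
The function $\kappa$ is nondecreasing, and it is positive because $\varphi\mu\ge1$ on $[2,+\infty)$. Therefore $\gamma(r):=\int_0^re^{-\tau}\kappa(\tau)\,d\tau$ is continuous, strictly increasing, and smaller than $\kappa(r)$. This proves \eqref{clf}.
\end{proof}

\subsection{Construction of the feedback}
\begin{proposition}\label{Pfeed}
Assume {\bf (H)}, and let $(g,A)$ have a CLF $W$ which is locally semiconcave on $\Omega$. Then $(g,A)$ is GAC to $\C$. Moreover, it is sample stabilizable to $\C$ if it is the extended system, and sample stabilizable to $\C$ with cut-off if it is the original system.
\end{proposition}

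\begin{proof}
Replacing $\gamma(r)$ by $\frac{r}{2(1+r)}\gamma(r)$, we may assume that \eqref{clf} holds with $2\gamma$ in place of $\gamma$, and that $\gamma$ extends continuously by $\gamma(0)=0$.

\vskip 0.2 truecm
{\em Step 1.} (One sampling interval) Fix a dense sequence $(a_i)$ in $A$ and a selection $p(x)\in\partial_LW(x)$. Let $K(x)$ be the first $a_i$ such that
\[
\langle p(x),g(x,a_i)\rangle<-2\gamma(W(x)).
\]
Let $Q\subset\Omega$ be compact. The open sets $\{(x,p):\langle p,g(x,a_i)\rangle<-2\gamma(W(x))\}$ cover the compact set in (N1), so $K$ takes finitely many values on $Q$. In particular, $K$ is locally bounded, and the solution of $\dot\xi=g(\xi,K(x))$, $\xi(0)=x$, satisfies $\xi(t)=x+t\,g(x,K(x))+O(t^2)$ as $t\to0^+$, uniformly for $x\in Q$. By (N2), there is $\delta_Q>0$ such that $\xi(t)\in\Omega$ and
\begin{equation}\label{step}
W(\xi(t))\le W(x)-t\,\gamma(W(x))\qquad\forall x\in Q,\ \forall t\in[0,\delta_Q].
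\end{equation}

\vskip 0.2 truecm
{\em Step 2.} (The function $\beta$) For a trajectory from $z$, consider the inequality
\begin{equation}\label{inv}
W(x(t))+t\,\gamma(W(x(t)))\le W(z),
\end{equation}
which is true at $t=0$. If it holds at a time $t_k$, then it persists along a piece of trajectory that starts at $t_k$ and obeys \eqref{step}. Indeed, with $W_k:=W(x(t_k))$, the left-hand side is at most
\[
W_k-(t-t_k)\gamma(W_k)+t\,\gamma(W_k)=W_k+t_k\gamma(W_k).
\]
With $\alpha_1,\alpha_2$ as in \eqref{sand}, let $\beta(R,t)$ be the unique solution $\lambda\ge0$ of
\[
\alpha_1(\lambda)+t\,\gamma(\alpha_1(\lambda))=\alpha_2(R).
\]
The left-hand side is continuous in $(\lambda,t)$, is of class $\Kinf$ in $\lambda$, and for $\lambda>0$ increases strictly to $+\infty$ with $t$. Hence $\beta\in\KL$, and \eqref{inv} implies $\d(x(t))\le\beta(\d(z),t)$.

\vskip 0.2 truecm
{\em Step 3.} (GAC) Let $Q_i:=\{2^i\le W\le2^{i+1}\}$, $i\in\Z$. Start from $z$ at $t_0=0$. If $2^i\le W(x(t_k))<2^{i+1}$, hold the control $K(x(t_k))$ until $t_{k+1}:=t_k+\delta_{Q_i}$. This defines a trajectory on $[0,T_x)$, $T_x:=\lim_k t_k$, along which \eqref{inv} holds and $W(x(t))\le W(x(t_k))$ for $t\ge t_k$. If $W(x(t_k))$ does not tend to $0$, only finitely many indices $i$ occur, and then $T_x=+\infty$. So the trajectory is admissible and satisfies \eqref{gac}.

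\vskip 0.2 truecm
{\em Step 4.} (Sampling) Given $0<r<R$, put $\ell:=\alpha_1(r)$, choose $\rho\in(0,r)$ with $\alpha_2(\rho)<\ell$, and let
\[
Q:=\big\{x\in\Omega:\ \d(x)\ge\rho,\ W(x)\le\max\{\ell,\alpha_2(R)\}\big\}.
\]
We use the feedback $K$ for the extended system and $K_\rho$ for the original one. In both cases its values on $\{\d\le\rho\}$ lie in a compact set $A_0$, namely $\overline\U$ or $\{0\}$, so $g$ is bounded on $\{W\le\ell\}\times A_0$. The subsets $\{\d\le\rho\}$ and $\{W\ge\ell\}$ of $\overline\Omega$ are a positive distance apart. Hence there is $\delta\in(0,\delta_Q]$ such that no arc with controls in $A_0$ goes from the first set to the second within time $\delta$.

Consider a sampling trajectory with $\d(z)\le R$, for a partition of diameter at most $\delta$. We claim that at each time either $W(x(t))\le\ell$ or \eqref{inv} holds. This is so at $t=0$; suppose it is so at $t_k$. If $\d(x(t_k))\le\rho$, then by the choice of $\delta$ the first alternative holds up to $t_{k+1}$, as long as the trajectory exists. Otherwise $x(t_k)\in Q$, and by \eqref{step} and Step 2 whichever alternative holds at $t_k$ persists up to $t_{k+1}$. This proves the claim, which implies \eqref{ss}. In particular the trajectory is bounded, so it can end in finite time only by reaching $\C$. It is therefore admissible.
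\end{proof}

\section{The Converse Lyapunov Theorem}\label{s4}
Properties (i)--(vi) below are numbered as in \cite[Theorem 4.3]{LM}.

\begin{theorem}[Converse Lyapunov Theorem]\label{main}
Let $U$ be a closed cone, let $\C$ be closed with compact boundary, and assume {\bf (H)}. Consider the statements:
\begin{itemize}
\item[(i)] system \eqref{E} is GAC to $\C$;
\item[(ii)] system \eqref{Es} is GAC to $\C$;
\item[(iii)] system \eqref{Es} has a CLF;
\item[(iv)] system \eqref{E} has a CLF;
\item[(v)] system \eqref{E} is sample stabilizable to $\C$;
\item[(v$'$)] system \eqref{E} is sample stabilizable to $\C$ with cut-off;
\item[(vi)] system \eqref{Es} is sample stabilizable to $\C$.
\end{itemize}
Then {\rm (i), (ii), (iii), (iv), (v$'$), (vi)} are equivalent. When they hold, the two systems have a common CLF which is locally semiconcave on $\Omega$. Statement {\rm (v)} implies all the others, but in general it does not follow from them, even under hypothesis {\bf (Hg)$^*$} of \cite{LM}.
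\end{theorem}

\begin{proof}
Suppose that any one of the seven statements holds. By Proposition \ref{Phalf}, system \eqref{Es} has the halving property. By Theorem \ref{Tclf}, it has a locally semiconcave CLF $W$, with some rate $\gamma$. This gives (iii).

Let $x\in\Omega$ and $p\in\partial_LW(x)$. Since $J(U)=\U$ is dense in $\overline\U$, some $u\in U$ satisfies $\langle p,F(x,J(u))\rangle<-\gamma(W(x))$. By \eqref{fF}, also $\langle p,f(x,u)\rangle<-\gamma(W(x))$. So $W$ is a CLF for \eqref{E} too, which gives (iv). Proposition \ref{Pfeed}, applied to each of the two systems, now gives (i), (v$'$), (ii) and (vi).

A system satisfying {\bf (Hg)$^*$} and (iv), but not (v), is given in Section \ref{Sex}.
\end{proof}

\begin{remark}
The sampling trajectories of $K$ and $K_\rho$ coincide at least until they first reach $\{\d\le r\}$. So under (v$'$) the feedback $K$ itself satisfies \eqref{ss} up to that time, and the cut-off serves only to keep the state near the target afterwards.

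No cut-off is needed if $f$ is bounded on $\{0<\d\le r_0\}\times U$ for some $r_0>0$. Indeed, it suffices to prove \eqref{ss} for $r\le r_0$, and then Step 4 of the proof of Proposition \ref{Pfeed} applies to $K$ with $A_0=U$. In this case all seven statements are equivalent.
\end{remark}

\section{An example}\label{Sex}
In this section we show that (v$'$) cannot be replaced by (v) in the equivalence. Take $\C=\{0\}\subset\R^2$, $U=\R$, and
\begin{equation}\label{ex}
\dot x_1=u,\qquad \dot x_2=x_2-u^2x_2^3.
\end{equation}
Hypothesis {\bf (H)} holds with $\nu(r)=r^2$ and
\[
F(x,w_0,w)=\Big(\operatorname{sgn}(w)\sqrt{w_0|w|},\ \ w_0x_2-|w|x_2^3\Big).
\]
In addition, $F\not\equiv0$, and $f(x,u)/(1+u^2)$ is bounded and uniformly continuous on $Q\times\R$ for each compact $Q\subset\R^2$. These are the remaining requirements of {\bf (Hg)$^*$} in \cite{LM}.

The function $W(x):=|x|$ is a CLF for \eqref{ex}, with any rate $\gamma$, because for $x\ne0$
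\[
\inf_{u\in\R}\langle\nabla W(x),f(x,u)\rangle=\frac1{|x|}\,\inf_{u\in\R}\big(x_1u+x_2^2-u^2x_2^4\big)=-\infty.
\]
Thus (iv) holds, and with it (i), (ii), (iii), (v$'$) and (vi).

\vskip 0.2 truecm
Suppose that (v) holds, with $K$, $\beta$ and $\delta(R,r)$ as in Definition \ref{Dss}. For each constant control the line $\{x_2=0\}$ is invariant, forward and backward in time. So a sampling trajectory from a point with $z_2\ne0$ cannot reach this line in finite time. If it is admissible, it is therefore defined for all $t\ge0$.

Put $\delta:=\delta(1,1/2)$ and use the partition $t_k=k\delta$. If $|z|\le1$ and $z_2\ne0$, then $x_1(\delta)=z_1+\delta K(z)$, while \eqref{ss} gives $|x_1(\delta)|\le\beta(1,0)+1$. Hence
\begin{equation}\label{Kb}
|K(z)|\le M:=\frac{\beta(1,0)+2}{\delta}\qquad\text{whenever }|z|\le1,\ z_2\ne0.
\end{equation}
Now choose $\eta>0$ so small that $\max\{\beta(\eta,0),\eta\}\le\min\{1,1/M\}$. Consider a sampling trajectory from $(0,\eta)$, for a partition of diameter at most $\delta(\eta,\eta/2)$. It satisfies $x_2(t)>0$ and
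\begin{equation}\label{exb}
|x(t)|\le\max\{\beta(\eta,t),\eta/2\}\le\min\{1,1/M\}\qquad\forall t\ge0.
\end{equation}
By \eqref{Kb}, its control satisfies $|u|\le M$, and therefore
\[
\dot x_2=x_2\,(1-u^2x_2^2)\ge0\qquad\text{a.e.}
\]
It follows that $|x(t)|\ge\eta$ for all $t\ge0$, which contradicts \eqref{exb} for large $t$. Hence no feedback sample stabilizes \eqref{ex} to the origin in the sense of \cite[Definition 2.7]{LM}. The step of the proof in \cite{LM} which fails is the implication (iv)$\,\Rightarrow\,$(v), obtained there by an appeal to \cite[Theorem 4.6]{LM21}.

\end{document}
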